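# THE EXACT EFFICIENCY OF TWO-STEP REGRESSION QUANTILE SMOOTHING WITH A FIXED NUMBER OF NEIGHBOURS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In two-step smoothing of a $p$th regression quantile, the responses are replaced by their $r$th order statistic in each window of $k$ neighbouring design points, and the results are smoothed. We determine how well any second step can do for fixed $k$ and $2\le r\le k-1$. The setting is an interior point of a scalar design, with independent responses and an unknown conditional density satisfying Lipschitz conditions. If the first step records which observation it selects, its output is, apart from an exponentially rare event, a doubly censored version of the whole sample. The local minimax mean square error is then that of the raw data multiplied by $[V/\{p(1-p)\}]^{4/5}$, where $V>p(1-p)$ is found from an explicit differential equation. A non-iterative second step has the usual local linear error with $V$ in place of $p(1-p)$. As $k\to\infty$ with $|r-kp|\le1$, the relative excess of $V$ is asymptotic to $\kappa/\sqrt{kp(1-p)}$, where $\kappa\approx0.073$ is a functional of the Slepian process. If only the selected values are kept, the lower bound still holds and the loss is again of exact order $k^{-1/2}$.

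*Key words and phrases:* Double censoring, information bound, k-NN method, local linear kernel smoothing, minimax risk, regression quantile, running median, scan statistic.

## 1. Introduction

Local linear fitting of the check function (Fan, Hu and Truong (1994), Yu and Jones (1998)) estimates the $p$th regression quantile $q(x)$ with asymptotic mean square error

$$\frac14\mu_2(K)^2q''(x)^2h^4+\frac{p(1-p)\int K^2}{nh\,g(x)f(q(x)|x)^2}.\tag{1}$$

Here $K$ is the kernel, $\mu_2(K)=\int u^2K(u)du$, $h$ is the bandwidth, $g$ is the design density and $f(\cdot|x)$ is the conditional density. Yu (1999) proposed a cheaper procedure. The k-NN quantile of Bhattacharya and Gangopadhyay (1990) is computed in the overlapping windows of Healy, Rasbash and Yang (1988), and these running quantiles are passed to a local linear mean smoother. Theorem 2 and Remarks 1 and 3 of Yu (1999) assert that the error (1) is retained whenever $k$ and $n-k$ tend to infinity.

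A simple example shows that a linear second step needs long windows. Let the responses be standard exponential for every $x$, and let $r=[kp]\ge1$. Each running quantile has mean $\sum_{l=k-r+1}^k1/l$, whereas

$$q(x)=-\log(1-p)\ge\sum_{l=k-r+1}^k\log\frac l{l-1}\ge\sum_{l=k-r+1}^k\frac1l+\frac r{2k^2}.$$

Every linear smoother whose weights sum to one therefore has absolute bias at least $r/(2k^2)$. The bias does not vanish for fixed $k$, and the rate $n^{-4/5}$ is lost whenever $k=o(n^{2/5})$.

This leaves the question of what the first step itself has destroyed. We answer it for fixed $k$, allowing an arbitrary second step. The best rate is unaffected, but $p(1-p)$ must be replaced by a larger constant $V$. This constant is exact when the indices of the selected observations are kept, and it is a lower bound when they are not. In both cases the unavoidable relative loss is of order $k^{-1/2}$. For the running median of three with indices kept, $V$ exceeds $1/4$ by between 3.9 and 5.3 per cent.

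The closest earlier results concern particular statistics. Brown, Cai and Zhou (2008) and Cai and Zhou (2009) obtain optimal rates from medians of disjoint bins whose size grows with $n$. Mallows (1980) and Arias-Castro and Donoho (2009) study running medians as smoothers. In extreme value theory, Robert, Segers and Ferro (2009) and Bücher and Segers (2018) show that certain estimators improve when disjoint blocks are replaced by sliding ones. We know of no earlier information bound for the output of a running quantile with $2\le r\le k-1$.

Several tools are borrowed. Double censoring is studied by Turnbull (1974), Chang and Yang (1987) and Gu and Zhang (1993). Score operators and one-step corrections are as in Bickel, Klaassen, Ritov and Wellner (1993), and the rescaling of white noise problems is as in Donoho and Low (1992). The crossing probabilities in Section 4 are due to Naus (1982) and Slepian (1961).

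Section 2 identifies the censoring and constructs the second step. Section 3 gives its mean square error and the minimax bound. Section 4 evaluates the loss, with and without indices.

## 2. The Method

Let $Y_1,\ldots,Y_n$ be independent and continuously distributed responses at known points $x_1<\cdots<x_n$. Fix $0<p<1$ and integers $2\le r\le k-1$, and write $\sigma^2=p(1-p)$. For $1\le i\le n-k+1$, let $\eta_i=Y_{J_i}$ be the $r$th smallest response in the window $W_i=\{i,\ldots,i+k-1\}$. The *full record* is the sequence $(J_i,\eta_i)$, and the *value record* is the sequence $(\eta_i)$. They correspond to pairing $\eta_i$ with its own covariate and with the centre of its window, respectively.

### 2.1. The first step as censoring

Call $j$ *selected* if $j=J_i$ for some $i$. When the window moves one place, the rank of an observation that stays in it changes by at most one. An unselected observation thus has rank less than $r$ in all its windows, or greater than $r$ in all of them. We say that its *side* is *below* or *above*. Let $\delta_j,\delta_j^-,\delta_j^+$ indicate selected, below and above, and let $\mathcal D$ be the full record together with all the sides.

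Delete $Y_j$ from each window containing it. Over these windows, let $L_j$ be the least of the $(r-1)$th smallest remaining values, and let $R_j$ be the greatest of the $r$th smallest. The pair $(L_j,R_j)$ is independent of $Y_j$. The index $j$ is below exactly when $Y_j<L_j$, and then $L_j=\min\{\eta_i:j\in W_i\}$. It is above exactly when $Y_j>R_j$, and then $R_j=\max\{\eta_i:j\in W_i\}$.

If the unselected responses are moved within these half-lines, each $Y_{J_i}$ keeps rank $r$ in $W_i$. The set of samples that give a specified $\mathcal D$ is therefore a product of points and half-lines.

Moreover, $\sum_{j\in W_i}\delta_j^-$ equals $r-1$ minus the number of selected responses in $W_i$ that are less than $\eta_i$. The full record determines this sum. By differencing, it determines every $\delta_{i+k}^--\delta_i^-$. Since $\delta_j^-=0$ for selected $j$, we have proved the following.

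**Theorem 1.** (i) *Given $\mathcal D$, the responses are independent. A selected response is known. An unselected one has its original law restricted to $(-\infty,L_j)$ or $(R_j,\infty)$, according to its side.*

(ii) *If every residue class modulo $k$ contains a selected index, then $\mathcal D$ is a function of the full record.*

### 2.2. The variance constant

In this subsection the responses are independent uniform variables $U_j$, $j\in\mathbb Z$. Let $G_L,G_R$ be the distribution functions of $L=L_0$ and $R=R_0$, and put

$$\Pi(t)=G_L(t)-G_R(t)=P(L<t<R),\qquad w(t)=\frac{G_L'(t)}t+\frac{G_R'(t)}{1-t}.$$

The functions $G_L,G_R$ are polynomials, given explicitly in (12), and $\Pi>0$ on $(0,1)$.

For bounded $a$ with $\int_0^1a=0$, write $A(t)=\int_0^ta$. By Theorem 1,

$$s_j(a):=E\{a(U_j)|\mathcal D\}=\delta_ja(U_j)+\delta_j^-\frac{A(L_j)}{L_j}-\delta_j^+\frac{A(R_j)}{1-R_j}.\tag{2}$$

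Conditional independence gives $Es_j(a)s_l(a)=Ea(U_j)a(U_l)=0$ for $j\ne l$. Also

$$I(a):=Es_0(a)^2=\int_0^1(\Pi a^2+wA^2)\le\int_0^1a^2.$$

The constant of interest is

$$V=\sup_{a\ne0}A(p)^2/I(a).\tag{3}$$

Let $\chi(t)=1(t\le p)-p$. For $a=\chi$ we have $A(p)=\sigma^2$, and $I(\chi)<\sigma^2$ because $P(L>p)>0$. Hence $V>\sigma^2$.

To compute $V$, consider the equation $(\Pi A')'=wA$. Near zero, $G_L(t)$ is asymptotic to a positive multiple of $t^{r-1}$, and $G_R(t)=O(t^r)$. So zero is a regular singular point, with exponents $1$ and $1-r$. There is therefore a solution $A_-(t)=t+O(t^2)$, analytic on $[0,1)$, and the equation shows that it is increasing. Likewise there is a decreasing solution $A_+(t)\sim1-t$, analytic on $(0,1]$.

Let $A_*$ be the continuous function that is proportional to $A_-$ on $[0,p]$ and to $A_+$ on $[p,1]$, scaled so that $a_*=A_*'$ satisfies $\Pi(p)\{a_*(p-)-a_*(p+)\}=1$. Integration by parts gives

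$$Es_0(a_*)s_0(a)=A(p).\tag{4}$$

By the Cauchy–Schwarz inequality, $a_*$ attains the supremum in (3), and

$$V=I(a_*)=A_*(p)=\Big[\Pi(p)\Big\{\frac{A_-'(p)}{A_-(p)}-\frac{A_+'(p)}{A_+(p)}\Big\}\Big]^{-1}.$$

### 2.3. The second step

Let $\beta(t)=k\binom{k-1}{r-1}t^{r-1}(1-t)^{k-r}$ and $H(t)=\int_0^t\beta$ be the density and distribution function of $\eta_i$ for uniform responses. For a distribution function $G$, consider finite sums

$$\psi_j[G]=\sum_l1(E_{jl})\,b_l(G(Z_{jl})).$$

The event $E_{jl}$ and the choice of $Z_{jl}$ among $\eta_{j-k+1},\ldots,\eta_{j+1}$ are determined by the ranks of $Y_{j-k+1},\ldots,Y_{j+k}$, by a rule that does not depend on $j$. Each $b_l$ is $C^2$ on $[0,p]$ and on $[p,1]$. It may jump at $p$, where it is taken to be left continuous.

For uniform responses take $G(t)=t$ and write simply $\psi_j$. Let $m_l$ be the sub-density of $Z_{0l}$ on $E_{0l}$. It is a polynomial, since ranks and order statistics are independent, and $m_l\le(k+1)\beta$. We call $\psi$ a *calibrated score* if

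$$E\psi_0=0,\qquad\sum_lm_lb_l'=0\ \text{ off }p,\qquad\sum_lm_l(p)\{b_l(p)-b_l(p+)\}=1.\tag{5}$$

Its long-run variance is $v(\psi)=\sum_j\operatorname{Cov}(\psi_0,\psi_j)$.

The main example is $\psi_j^*=s_j(a_*)$. Its three sub-densities are $\Pi$, $tG_L'$ and $(1-t)G_R'$, and direct differentiation gives $\sum m_lb_l'=(\Pi a_*)'-wA_*=0$. Thus $\psi^*$ is calibrated, and $v(\psi^*)=V$.

Given a calibrated score, the estimator at an interior point $x_0$ is computed as follows. Only indices $j$ with $x_j$ near $x_0$ are needed.

(a) Let $\hat H_j$ be the empirical distribution function of $\eta_{j-2k},\eta_{j-3k},\ldots,\eta_{j-(\ell+1)k}$, where $\ell=\lceil n^{2/3}\rceil$. These come from disjoint windows that end before $j-k$. Put $\hat F_j=H^{-1}\circ\hat H_j$ and $\tilde q_j(u)=\inf\{y:\hat F_j(y)>u\}$.

(b) Put $\tilde q_j=\tilde q_j(p)$ and $\tilde f_j=2n^{-1/6}/\{\tilde q_j(p+n^{-1/6})-\tilde q_j(p-n^{-1/6})\}$. Truncate them to $[-\log n,\log n]$ and $[1/\log n,\log n]$, respectively.

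(c) Let $\hat q(x_0)$ be the local linear mean smoother applied to the pseudo-responses

$$Y_j^*=\tilde q_j-\psi_j[\hat F_j]/\tilde f_j.$$

When $\psi=\psi^*$ and the condition of Theorem 1(ii) fails, set every $Y_j^*=0$. The estimator then depends only on the full record.

## 3. The Model and Asymptotic Mean Square Error

Let $g$ be a continuous positive density on $[0,1]$. We assume that

$$\sup_x\Big|n^{-1}\#\{j:x_j\le x\}-\int_0^xg\Big|=O(\Delta_n),\qquad\Delta_n=n^{-1/2}\log n.$$

This holds almost surely for a random design with density $g$, on which we then condition. It implies $|x_j-x_l|\le C(|j-l|/n+\Delta_n)$. In this section, constants may depend on $k$.

The response $Y_j$ has distribution function $F(\cdot|x_j)$, density $f(\cdot|x_j)$ and $p$th quantile $q(x_j)$. Let $\mathcal F(B)$ be the class of models satisfying the following conditions.

**(A1)** $\int|f(y|x)-f(y|x')|dy\le B|x-x'|$ for all $x,x'$.

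**(A2)** $|q|\le B$. On the strip $|y-q(x)|\le1/B$ we have $1/B\le f\le B$ and $|f(y|x)-f(y'|x')|\le B(|x-x'|+|y-y'|)$.

These conditions make $q$ Lipschitz. Fix $x_0\in(0,1)$ and write $g_0=g(x_0)$.

**Theorem 2.** *Let $F\in\mathcal F(B)$, with $q$ twice continuously differentiable near $x_0$. Let $K$ be a symmetric Lipschitz density with compact support, and let $h\asymp n^{-1/5}$. For fixed $k,r$ and any calibrated score,*

$$E\{\hat q(x_0)-q(x_0)\}^2=\frac14\mu_2(K)^2q''(x_0)^2h^4+\frac{v(\psi)\int K^2}{nh\,g_0f(q(x_0)|x_0)^2}+o(n^{-4/5}).$$

*In particular, the full record yields (1) with $V$ in place of $p(1-p)$.*

For the lower bound, fix $M>0$ and $F_0\in\mathcal F(B/2)$. Let $q_0$ be the quantile function of $F_0$, and let $f_0$ be its density at $(x_0,q_0(x_0))$. Put

$$\Theta_c=\{\theta\in C^2(\mathbb R):|\theta''|\le M,\ \theta=0\text{ outside }[-c,c]\}.$$

Let $\mathcal F_n(c)$ consist of those $F\in\mathcal F(B)$ for which $|f(q(x_0)|x_0)-f_0|\le1/\log n$ and

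$$q(x)=q_0(x)+n^{-2/5}\theta(n^{1/5}(x-x_0))\quad\text{for some }\theta\in\Theta_c.\tag{6}$$

The local minimax risk is

$$\mathcal R_n(c)=n^{4/5}\inf_{T_n}\sup_{F\in\mathcal F_n(c)}E\{T_n-q(x_0)\}^2,$$

where $T_n$ ranges over all functions of the full record. Define $\mathcal R_n^\circ(c)$ in the same way for the value record.

Finally, let $\rho(c,M,\omega)$ be the minimax quadratic risk for $\theta(0)$, $\theta\in\Theta_c$, in the white noise model $dZ=\theta(u)du+\omega\,dW$. Put $\rho=\lim_{c\to\infty}\rho(c,1,1)$ and

$$\mathcal B(v)=\rho M^{2/5}\{v/(g_0f_0^2)\}^{4/5}.$$

**Theorem 3.** *Let $k,r$ be fixed. The universal constant $\rho$ is positive and finite, and the following hold.*

(i) *Full record:* $\lim_{c\to\infty}\lim_{n\to\infty}\mathcal R_n(c)=\mathcal B(V)$.

(ii) *Value record: for any calibrated score $\psi$ that is computable from the value record,*

$$\mathcal B(V)\le\lim_{c\to\infty}\liminf_{n\to\infty}\mathcal R_n^\circ(c)\le\lim_{c\to\infty}\limsup_{n\to\infty}\mathcal R_n^\circ(c)\le\mathcal B(v(\psi)).$$

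Both proofs use two lemmas.

**Lemma 1.** *Let $\psi$ be calibrated, and let $T:(0,1)\to[0,1]$ be nondecreasing with $\beta(t)\{T(t)-t\}^2\le\epsilon^2$. Put $\hat p=\sup\{t:T(t)\le p\}$. As $\epsilon\to0$,*

$$\sum_l\int b_l(T(t))m_l(t)dt=\hat p-p+O(\epsilon^2),\qquad\sum_l\int\{b_l(T(t))-b_l(t)\}^2m_l(t)dt=O(\epsilon).$$

**Proof.** Near $p$ we have $T(t)-t=O(\epsilon)$, so $\hat p-p=O(\epsilon)$. The points $t$ and $T(t)$ lie on different sides of $p$ only when $t$ is between $p$ and $\hat p$. Elsewhere,

$$b_l(T(t))-b_l(t)=b_l'(t)\{T(t)-t\}+O(\{T(t)-t\}^2).$$

The linear terms cancel by (5), and the remainder integrates to $O(\epsilon^2)$ because $m_l\le(k+1)\beta$. Between $p$ and $\hat p$, the difference is $\operatorname{sign}(\hat p-p)\{b_l(p)-b_l(p+)\}+O(\epsilon)$. By (5), this interval contributes $\hat p-p+O(\epsilon^2)$. The same division into two regions gives the second assertion. ∎

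**Lemma 2.** *Let $h\asymp n^{-1/5}$ and $u_j=(x_j-x_0)/h$. Let $F\in\mathcal F(B)$ vary with $n$ in such a way that $f(q(x_0)|x_0)\to f_0$. Let $\theta$ be continuous with compact support. Suppose that non-random weights satisfy $\theta_{nj}=\theta(u_j)+o(1)$ uniformly, and vanish for $u_j$ outside a fixed bounded set. Then*

$$(nh)^{-1/2}\sum_j\theta_{nj}\{Y_j^*-q(x_j)\}\longrightarrow N\Big(0,\ v(\psi)g_0f_0^{-2}\int\theta^2\Big)$$

*in law and in the first two moments.*

**Proof.** Write $F_j=F(\cdot|x_j)$, $q_j=q(x_j)$, $f_j=f(q_j|x_j)$ and $\epsilon_n=n^{-1/3}\log n$. By (A1), any $O(k)$ consecutive responses around $j$ are within total variation distance $O(\Delta_n)$ of an independent sample from $F_j$. In particular $P(J_i=i)\ge1/(2k)$ for large $n$. Since the windows $W_i,W_{i+k},\ldots$ are disjoint, the condition of Theorem 1(ii) fails with exponentially small probability. As $|Y_j^*|\le C\log n$, we may proceed as if the sides were always known.

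*The pilot estimates.* The design points used in $\hat H_j$ lie within $O(n^{-1/3})$ of $x_j$. The probability $P(\eta_i\le y)$ is monotone in the individual probabilities $P(Y_l\le y)$. Hence $E\hat H_j(y)=H(t_y)$ for some $t_y=F_j(y)+O(n^{-1/3})$.

Apply Bernstein's inequality at the $\ell$ quantiles of $\bar H=E\hat H_j$ and use monotonicity. With probability at least $1-n^{-4}$,

$$|\hat H_j-\bar H|\le C\Big[\{\bar H(1-\bar H)\ell^{-1}\log n\}^{1/2}+\ell^{-1}\log n\Big]$$

everywhere. On this event, $|\arcsin\hat H_j^{1/2}-\arcsin\bar H^{1/2}|\le C\epsilon_n$.

Let $\Lambda(t)=\int_0^t\sqrt\beta$. This function is Lipschitz, and $\Lambda'\le C(\arcsin H^{1/2})'$ because $H(1-H)\le C\beta$. Therefore $|\Lambda(\hat F_j)-\Lambda(F_j)|\le C\epsilon_n$. On the half of the segment from $t$ to $t'$ that adjoins $t$, we have $\beta\ge2^{-k}\beta(t)$. Thus $|t'-t|\sqrt{\beta(t)}\le C|\Lambda(t')-\Lambda(t)|$.

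It follows that $T=\hat F_j\circ F_j^{-1}$ satisfies the condition of Lemma 1 with $\epsilon=C\epsilon_n$. By (A2), $\tilde q_j(u)=F_j^{-1}(u)+O(\epsilon_n)$ for $u$ near $p$. Consequently

$$\tilde q_j-q_j=O(\epsilon_n),\qquad\tilde f_j-f_j=O(n^{-1/6}\log n),\qquad\hat p=F_j(\tilde q_j).$$

*The pseudo-responses.* Let $\mathcal G_j$ be generated by the $Y_l$ with $l<j-k$. The pilot estimates are $\mathcal G_j$-measurable, and the responses entering $\psi_j$ are independent of $\mathcal G_j$. On the event above, Lemma 1 gives

$$E(\psi_j[\hat F_j]\mid\mathcal G_j)=f_j(\tilde q_j-q_j)+O(\Delta_n),\qquad E\{(\psi_j[\hat F_j]-\psi_j[F_j])^2\mid\mathcal G_j\}=O(\epsilon_n).$$

Hence

$$e_j':=E(Y_j^*|\mathcal G_j)-q_j=(\tilde q_j-q_j)(1-f_j/\tilde f_j)+O(\Delta_n)=O(n^{-1/2}\log^2n).$$

Truncation makes the complementary event negligible, so this bound also holds in $L^2$.

Put $\zeta_j=\psi_j[F_j]-E\psi_j[F_j]$, and write

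$$Y_j^*-q_j=-\zeta_j/f_j+e_j'+e_j.$$

Then $E(e_j|\mathcal G_j)=0$ and $\max_jEe_j^2\to0$. Since $e_j$ depends only on responses with index at most $j+k$, the variables $e_j$ and $e_l$ are uncorrelated for $|j-l|>2k$. The normalized weighted sums of $e_j$ and of $e_j'$ thus tend to zero in $L^2$.

The $\zeta_j$ are bounded and $2k$-dependent. By (A1) and the second assertion of Lemma 1, $\operatorname{Cov}(\zeta_j,\zeta_{j+\nu})\to\operatorname{Cov}(\psi_0,\psi_\nu)$ uniformly in $j$. Also $f_j\to f_0$ uniformly, and for each fixed $\nu$,

$$(nh)^{-1}\sum_j\theta_{nj}\theta_{n,j+\nu}\to g_0\int\theta^2.$$

The central limit theorem for finitely dependent arrays completes the proof. ∎

**Proof of Theorem 2.** The local linear weights equal $\{K(u_j)+o(1)\}/(nhg_0)$, vanish outside the support of $K$, and reproduce linear functions. Applied to $q(x_j)$, they give $q(x_0)+\frac12\mu_2(K)q''(x_0)h^2+o(h^2)$. Lemma 2 gives the first two moments of the remaining part. ∎

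**Proof of Theorem 3.** Take $h=n^{-1/5}$, and fix $c$.

*The white noise problem.* For finite $S\subset\Theta_c$, let $\rho_S(\omega)$ be the minimax risk over $S$. By the minimax theorem for finite parameter sets, it is the largest Bayes risk and is attained by a posterior mean $T_S$. This estimator is a continuous function of the statistics $\int\theta\,dZ$, $\theta\in S$, and is bounded by $Mc^2$.

The set $\Theta_c$ is totally bounded in the supremum norm. If $S$ is an $\epsilon$-net, the risk of $T_S$ on the closure of $\Theta_c$ is at most $\rho_S(\omega)+O(\epsilon)$. This is because the loss is bounded, and changing the drift by $\epsilon$ on $[-c,c]$ changes the law by $O(\epsilon)$ in total variation. Therefore

$$\sup_S\rho_S(\omega)=\rho(c,M,\omega).\tag{7}$$

Rescaling $u$ by $(\omega/M)^{2/5}$ gives

$$\rho(c,M,\omega)=M^{2/5}\omega^{8/5}\rho\big(c(M/\omega)^{2/5},1,1\big).\tag{8}$$

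The function $\rho(c,1,1)$ increases with $c$. It is positive by a two-point comparison, and it is bounded by the maximum risk of a fixed symmetric kernel estimator. Thus $0<\rho<\infty$.

*Lower bound.* We allow the estimator to use all of $\mathcal D$. Take a smooth $a$ with $\int a=0$ and $A(p)\ne0$. For $\theta\in S$, let $q_\theta$ be the function (6), and define

$$F_\theta(y|x)=F_0(y|x)+\tau(x)A(F_0(y|x)),\qquad\tau(x)=\frac{p-F_0(q_\theta(x)|x)}{A(F_0(q_\theta(x)|x))}.$$

The $p$th quantile of $F_\theta$ is exactly $q_\theta$, and its density relative to $F_0$ is $1+\tau a(F_0)$. By (A2), $\tau$ is $O(n^{-2/5})$ and has Lipschitz constant $O(n^{-1/5})$. Since $F_0\in\mathcal F(B/2)$, it follows that $F_\theta\in\mathcal F_n(c)$ for large $n$. The numbers $\tau_j=\tau(x_j)$ vanish for $|u_j|>c$, and uniformly

$$\tau_j=-n^{-2/5}\{f_0\theta(u_j)/A(p)+o(1)\}.$$

Under $F_0$, put $s_j=E\{a(F_0(Y_j|x_j))|\mathcal D\}$. By Theorem 1(i), the likelihood ratio of $\mathcal D$ is exactly

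$$E\Big[\prod_j\{1+\tau_ja(F_0(Y_j|x_j))\}\,\Big|\,\mathcal D\Big]=\prod_j(1+\tau_js_j).\tag{9}$$

The $s_j$ are bounded, centred and, by conditional independence, uncorrelated. They are given by (2) with $U_j,L_j,R_j$ replaced by the images of $Y_j,L_j,R_j$ under $F_0(\cdot|x_j)$. Hence they are $2k$-dependent, and $Es_j^2\to I(a)$ by (A1).

Since $\sum|\tau_j|^3\to0$, the logarithm of (9) is $\sum\tau_js_j-\frac12\sum\tau_j^2s_j^2+o(1)$. Jointly over $\theta\in S$, it converges in law to

$$\omega_a^{-1}\int\theta\,dW-\frac1{2\omega_a^2}\int\theta^2,\qquad\omega_a^2=\frac{A(p)^2}{I(a)g_0f_0^2}.$$

This is the white noise log likelihood ratio. For a prior on $S$, the normalized Bayes risk is the $F_0$-expectation of a nonnegative continuous function of the likelihood ratios. Fatou's lemma therefore gives $\liminf\mathcal R_n(c)\ge\rho_S(\omega_a)$.

Now let $a\to a_*$ in $L^2$. Then $\omega_a^2\to V/(g_0f_0^2)$, and each Bayes risk is continuous in $\omega$. By (7),

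$$\liminf_n\mathcal R_n(c)\ge\rho\big(c,M,\{V/(g_0f_0^2)\}^{1/2}\big).\tag{10}$$

The same bound holds for $\mathcal R_n^\circ(c)\ge\mathcal R_n(c)$.

*Upper bound.* Let $\omega^2=v(\psi)/(g_0f_0^2)$, and let $S$ be an $\epsilon$-net. In $T_S$, replace each $\int\theta\,dZ$ by

$$n^{-2/5}g_0^{-1}\sum_j\theta(u_j)\{Y_j^*-q_0(x_j)\},$$

and estimate $q(x_0)$ by $q_0(x_0)+n^{-2/5}T_S$. Consider any sequence of models in $\mathcal F_n(c)$. Along a subsequence, the functions in (6) converge uniformly to some $\bar\theta$. By Lemma 2 and the Cramér–Wold device, the displayed statistics converge jointly to their white noise counterparts with drift $\bar\theta$.

As $T_S$ is bounded and continuous, the limiting maximum risk is at most $\rho(c,M,\omega)+O(\epsilon)$. Let $\epsilon\to0$. For $\psi=\psi^*$ the result matches (10). Letting $c\to\infty$ in (8) proves both parts. ∎

**Remark 1.** The raw data correspond to $k=r=1$. The same proofs then apply with every index selected, $\Pi=\beta=1$, $w=0$ and $a_*=\chi$, and they give the risk $\mathcal B(\sigma^2)$. The first step therefore multiplies the local minimax risk of the full record by exactly $(V/\sigma^2)^{4/5}>1$.

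**Remark 2.** If $q''(x_0)\ne0$, the optimal bandwidth in Theorem 2 is that for (1) multiplied by $\{v(\psi)/\sigma^2\}^{1/5}$. With $\psi^*$, the optimized error exceeds that of (1) by the same factor $(V/\sigma^2)^{4/5}$. Unlike the estimator used in the upper bound of Theorem 3, this estimator needs no knowledge of $F_0$.

## 4. Window Size and Efficiency

We now let $k\to\infty$ in the constants of Section 3, with $p$ fixed and $|r-kp|\le1$. All calculations concern uniform responses. Constants $C$ and $c_0>0$ depend only on $p$.

### 4.1. The full record

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put

$$\Psi(z)=\Phi(z)^2-\phi(z)\{z\Phi(z)+\phi(z)\}.$$

This is the distribution function of $\max_{0\le u\le1}\{W(u+1)-W(u)\}$, where $W$ is Brownian motion (Slepian (1961)). Define

$$\kappa=2\int_0^\infty\frac{\Psi(-z)\{1-\Psi(z)\}}{1-\Psi(z)-\Psi(-z)}\,dz,\qquad D=\int_0^p\frac{G_LG_R}\Pi+\int_p^1\frac{(1-G_L)(1-G_R)}\Pi.$$

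Numerical quadrature gives $\kappa\approx0.073$.

**Theorem 4.** *For all $2\le r\le k-1$, we have $\sigma^2<V\le\sigma^2+D$. As $k\to\infty$ with $|r-kp|\le1$, we have $V=\sigma^2+D+O(1/k)$ and*

$$\frac V{p(1-p)}=1+\frac{\kappa+o(1)}{\sqrt{kp(1-p)}}.$$

**Proof.** Put $e=G_R/\Pi$ on $(0,p]$ and $e=-(1-G_L)/\Pi$ on $(p,1)$. Dropping the index zero, let

$$X=\delta(\chi+e)(U)+(1-p)\delta^--p\delta^+.$$

Given $U=t$, the three indicators have means $\Pi(t)$, $1-G_L(t)$ and $G_R(t)$. Substitution gives $E(X|U)=\chi(U)$. Also

$$X-\chi(U)=\delta e(U)+\delta^-1(U>p)-\delta^+1(U\le p),$$

and this has second moment $D$. Hence $EX^2=\sigma^2+D$.

For any bounded $a$, write $s(a)=E\{a(U)|\mathcal D\}$. Then $EXs(a)=\int\chi a$. Taking $a=a_*$ gives $V\le(V\,EX^2)^{1/2}$, which is the upper bound.

Conversely, (3) gives $V\ge2\int\chi a-Es(a)^2$ when $\int a=0$. Adding a constant to $a$ only decreases the right side. Taking $a=\chi+e$, we obtain

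$$V\ge\sigma^2+D-E\{X-s(\chi+e)\}^2.\tag{11}$$

Let $N$ be binomial $(k-1,t)$ and $\alpha(t)=P(N\ge r)$. The first and last windows containing index zero share no other index. Hence

$$G_R\le\alpha^2,\qquad1-G_L\le(1-\alpha)^2,\qquad\Pi\ge2\alpha(1-\alpha).$$

Since $\alpha(p)\to1/2$, Hoeffding's inequality gives $|e(t)|\le C\exp\{-c_0k(t-p)^2\}$. The same bound holds for $1-G_L(t)$ when $t>p$, for $G_R(t)$ when $t\le p$, and for the integrand of $D$.

The difference in (11) vanishes when $\delta=1$. The event $\delta^-=1$ contributes

$$E\Big[L^{-1}\Big\{(L-p)_+-\int_0^Le\Big\}^2\Big]\le\frac2pE(L-p)_+^2+\frac4p\Big(\int_0^1|e|\Big)^2+2\int_0^{p/2}e^2=O(1/k).$$

Here we separated the cases $L\ge p/2$ and $L<p/2$, and used the Cauchy–Schwarz inequality in the second. The event $\delta^+=1$ is symmetric. Thus $V=\sigma^2+D+O(1/k)$.

It remains to evaluate $D$. In $2(k-1)$ Bernoulli$(t)$ trials, let $Q_m(t)$ be the probability that all $k$ moving sums of length $k-1$ are less than $m$. The formula of Naus (1982) is

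$$Q_m(t)=P(N<m)^2-P(N=m)E(m-1-N)_+.$$

To verify it, suppose that the first and last sums are $y,y'<m$ and that some sum equals $m$. After the first such time, interchange each entering trial with the corresponding departing trial. This is a probability-preserving bijection onto the event that the first and last sums are $y+y'-m$ and $m$. Summing over $y,y'$ gives the formula.

By the definitions of $L$ and $R$,

$$G_L(t)=1-Q_{r-1}(t),\qquad G_R(t)=Q_{k-r}(1-t).\tag{12}$$

At $t=p+\sigma z/\sqrt k$, the local and ordinary central limit theorems give $G_L(t)\to1-\Psi(-z)$ and $G_R(t)\to\Psi(z)$. The limit of $\Pi(t)$ is at least $2\Phi(z)\Phi(-z)>0$. Dominated convergence now gives $\sqrt k\,D\to\kappa\sigma$. ∎

### 4.2. The value record

Without the indices, $\psi^*$ is unavailable. The upward jumps of the running quantile can be used in their place. Let

$$\gamma(t)=P(\eta_0\le t<\eta_1)=\frac{t(1-t)\beta(t)}k,\qquad\lambda=\frac{\sigma^2}{k\int_0^1\gamma}=\frac{\sigma^2(k+1)(k+2)}{r(k-r+1)}.$$

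Define

$$c(t)=\frac\lambda{\gamma(t)}\Big\{\int_0^t\gamma-1(t>p)\int_0^1\gamma\Big\},\qquad\Gamma(t)=\frac{\beta(t)c(t)}{\gamma(t)}=\frac{kc(t)}{t(1-t)}.$$

Both functions are smooth on $[0,p]$ and on $[p,1]$. With the constant chosen to make the mean zero, put

$$\psi_i^\circ=c(\eta_i)-\lambda\eta_i-1(\eta_i<\eta_{i+1})\int_{\eta_i}^{\eta_{i+1}}\Gamma(t)dt+\text{constant}.$$

**Theorem 5.** *The score $\psi^\circ$ is calibrated and uses only the value record. As $k\to\infty$ with $|r-kp|\le1$,*

$$v(\psi^\circ)\le\sigma^2+Ck^{-1/2}.$$

*Consequently, for large $k$, both limiting risks of the value record in Theorem 3(ii) lie between $(1+c_0k^{-1/2})\mathcal B(\sigma^2)$ and $(1+Ck^{-1/2})\mathcal B(\sigma^2)$.*

**Proof.** On the event $\eta_0<\eta_1$, the sub-densities of $\eta_0$ and $\eta_1$ differ by $\gamma'$. Hence, off $p$,

$$\sum m_lb_l'=\beta(c'-\lambda)+\Gamma\gamma'=(\beta/\gamma)\{(c\gamma)'-\lambda\gamma\}=0.$$

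Also $c(p)-c(p+)=1/\beta(p)$. This proves (5).

Since $\gamma$ is log-concave, $\gamma(t)^{-1}\int_0^t\gamma$ increases and $\gamma(t)^{-1}\int_t^1\gamma$ decreases. Thus

$$|c(t)|\le1/\beta(p)\le Ck^{-1/2},\qquad\lambda=1+O(1/k).\tag{13}$$

For fixed $k$, give the responses density $1+\tau\chi$, and apply Lemma 1 with $T$ equal to their quantile function. The mean of $\psi_0^\circ$ becomes $\tau\sigma^2+O(\tau^2)$. Differentiating at $\tau=0$ gives $\sum_jE\psi_0^\circ\chi(U_j)=\sigma^2$. Therefore

$$v(\psi^\circ)=\sigma^2+v\big(\psi^\circ-\chi(U)\big).$$

The function $v^{1/2}$ is a seminorm that vanishes on constants and on telescoping sequences. Let $\xi_j=1(U_j\le t)$, $N_i(t)=\sum_{j\in W_i}\xi_j$ and $\mu=(r-1)/k$, and put

$$C_i(t)=1(\eta_i\le t<\eta_{i+1}),\qquad\tilde C_i(t)=t(1-\mu)1\{N_i(t)=r-1\}.$$

Up to constant and telescoping terms, $\psi_i^\circ-\chi(U_i)$ is the sum of

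$$X_i^{(1)}=-\lambda\eta_i-N_i(p)/k,\qquad X_i^{(2)}=c(\eta_i)-\int\Gamma\tilde C_i,\qquad X_i^{(3)}=-\int\Gamma(C_i-\tilde C_{i+1}).$$

We show that each has long-run variance $O(k^{-1/2})$.

*First term.* We have $\operatorname{Var}\eta_0=\sigma^2/k+O(k^{-2})$ and $\operatorname{Var}\{N_0(p)/k\}=\sigma^2/k$. The derivative of $E(\eta_0|U_0=t)$ is the conditional probability $\beta(t)/k$ that $J_0=0$. Hence

$$\operatorname{Cov}\{\eta_0,N_0(p)/k\}=k^{-1}\int H\chi=-\sigma^2/k+O(k^{-1}E|\eta_0-p|)=-\sigma^2/k+O(k^{-3/2}).$$

Thus $\operatorname{Var}X_0^{(1)}=O(k^{-3/2})$. The sequence is $(k-1)$-dependent, so $v(X^{(1)})=O(k^{-1/2})$.

*Second term.* Treat the level $t$ as time. The processes

$$\mathcal M_j(t)=1(U_j\le t)-\int_0^t\frac{1(U_j\ge u)}{1-u}du$$

are orthogonal martingales. For $j\in W_i$, let $O_{ij}(t)$ indicate that exactly $r-1$ of the other responses in $W_i$ are less than $t$. It is predictable and independent of $U_j$. For almost every $t$,

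$$\sum_{j\in W_i}O_{ij}(t)1(U_j\ge t)=(k-r+1)1\{N_i(t)=r-1\}.$$

It follows that $X_i^{(2)}=\sum_{j\in W_i}\int c\,O_{ij}\,d\mathcal M_j$. Sum over $i$ and apply the martingale isometry. With $O(t)=\sum_{i:0\in W_i}O_{i0}(t)$, this gives $v(X^{(2)})=\int c^2EO^2$.

Now $EO(t)=\beta(t)$. A window shifted by $\nu$ places contains $\nu$ new responses, and a binomial $(\nu,t)$ variable takes any one value with probability at most $C\{\nu t(1-t)\}^{-1/2}$. Summing over $\nu<k$ gives

$$EO(t)^2\le C\beta(t)\big[k/\{t(1-t)\}\big]^{1/2}.$$

Together with (13), this yields $v(X^{(2)})=O(k^{-1/2})$.

*Third term.* For fixed $t$,

$$C_i-\tilde C_{i+1}=(\xi_i-t)(1-\xi_{i+k})1(N_{i+1}=r-1)-t(\xi_{i+k}-\mu)1(N_{i+1}=r-1).$$

Both sequences on the right are centred and have variance at most $\gamma(t)$. The first consists of reverse martingale differences, so it is uncorrelated.

The second has nonpositive autocovariances. To see this, take two windows at lag $0<\nu<k$, and condition on the counts in their overlap and in the two remaining pieces. Suppose that both window totals are $r-1$ and that the overlap count is $y$. The last element of the first window lies in the overlap, and the last element of the second lies outside it. The two factors $\xi-\mu$ are therefore conditionally independent. Their means are

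$$\frac{y-\mu(k-\nu)}{k-\nu}\qquad\text{and}\qquad-\frac{y-\mu(k-\nu)}\nu,$$

whose product is nonpositive. At larger lags the terms are independent.

Minkowski's inequality and (13) now give

$$v(X^{(3)})^{1/2}\le2\int|\Gamma|\sqrt\gamma\le C\int\Big\{\frac{\beta(t)}{t(1-t)}\Big\}^{1/2}dt.$$

The function $\beta(t)/\{t(1-t)\}$ is a bounded multiple of the Beta$(r-1,k-r)$ density, whose second moment about $p$ is $O(1/k)$. By the Cauchy–Schwarz inequality with weight $1+k(t-p)^2$, the last integral is $O(k^{-1/4})$.

This proves the variance bound. The final assertion follows from Theorems 3 and 4. ∎

### 4.3. A comparison with disjoint windows

For the running median of three, (12) gives $G_L(t)=1-(1-t)^4$ and $G_R(t)=t^4$. The choice $A(t)=\min(t,1-t)$ in (3) shows that

$$1/V\le3.7+32(\log2-661/960).$$

By concavity, $\Pi(t)\ge7t/4$ on $[0,1/2]$. Hence $D=2\int_0^{1/2}(t^4+t^8/\Pi)\,dt\le0.0131$, and

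$$1.039<V/\sigma^2<1.053.$$

The overlap of the windows is what makes the loss small. Suppose that $F$ does not depend on $x$ and that only disjoint windows are kept. Their indices are uninformative, and their values are $n/k$ independent observations from $H\circ F$, whose $H(p)$th quantile is $q$. The usual nonparametric bound for a quantile replaces $\sigma^2$ by

$$\frac{kH(p)\{1-H(p)\}}{\beta(p)^2}\longrightarrow\frac\pi2\sigma^2\qquad(k\to\infty).$$

Thus, with $k$ held fixed as $n\to\infty$, large disjoint windows inflate the variance by about 57 per cent, whereas the inflation for overlapping windows is of order $k^{-1/2}$.

We have not found the exact constant for the value record; Theorem 5 determines only the order of its loss. Nor have we treated boundary points, or windows that grow with $n$.
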